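\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}

\title{A Three-Date Conditional Loss for Near-Optimal Generation\\ of Elliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a time series generator can reproduce the law of a diffusion from $n$ independent trajectories observed with time step $\Delta t$. The dimension $d$ and the horizon are fixed. The diffusion is Markov and uniformly elliptic, and its coefficients are only assumed bounded and measurable. We introduce a loss that compares binned conditional distributions at three nearby dates, over dyadic scales of space and time. Up to logarithmic factors and to the size of the finest scale, this loss bounds the Wasserstein distance between whole path laws for the cost $\int|x_t-y_t|\,dt$. The bound covers every Euler generator whose coefficients satisfy the same bounds as those of the diffusion, whatever the size of its networks, and it does not deteriorate with the number of time steps. We then construct a generator that is trained by counting, in linear time, and whose error is $n^{-1/\max(d,2)}+\sqrt{\Delta t}$ up to logarithmic factors. We prove a matching lower bound. For finely observed data, the whole path law can thus be learned at the rate at which the empirical measure learns one marginal.
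\end{abstract}

\section{Introduction}

Simulated time series are used to price contracts, to assess risks and to test decision rules. The quantities of interest usually involve many dates at once. A generator must therefore reproduce the joint law of the trajectory. Its user would like to check this from the training loss, and to know how many trajectories are needed.

Adversarial generators compare whole trajectories \citep{yoon,kidger}. In Wasserstein distance this comparison is statistically very weak: the empirical measure of $n$ Brownian paths is at distance of order at least $(\log n)^{-1/2}$ from the Wiener measure \citep{dereich}. \citet{cegen} proposed a local comparison instead. Their generator CEGEN is a neural Euler scheme, trained to match the law of the next state given the cell that contains the current one. For Lipschitz coefficients, their Proposition 4.1 bounds the drift error by $(\varepsilon+\Delta x)/\Delta t+O(\Delta x)$ when the loss is at most $\varepsilon^2$ on every cell of size $\Delta x$. This bound concerns exact conditional laws, and it degenerates when the time grid is refined. It leaves open the question behind the method. Can a loss built from local histograms certify the law of the whole trajectory, and how much more data do the temporal dynamics require than the marginals?

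In this paper, we answer the question for uniformly elliptic diffusions with bounded coefficients, and for transport costs that are additive in time. We modify the conditional loss in three ways. It involves three dates instead of two, it compares histograms instead of two moments, and it is summed over dyadic scales, with time lags proportional to the squared cell size. The modified loss certifies the path law. For finely observed data, the temporal dynamics then cost only logarithmic factors.

Two mechanisms explain this. First, the sequence of visited cells is not Markov, but its law over a short window is a stable function of its three-date histograms. Second, when a path is drawn from coarse scales to fine ones, a mistake made at scale $r$ moves the path by about $r$, during a time of about $r^2$. Mistakes are therefore averaged over time, whereas a step-by-step analysis adds them up.

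\medskip
\noindent\textbf{Main Contributions:} In fixed dimension $d$, for bounded measurable and uniformly elliptic coefficients, and with $\W_1$ the Wasserstein distance on $L^1([0,1];\R^d)$, we prove the following.
\begin{itemize}
\item The three-date loss bounds $\W_1$, up to logarithmic factors and to the finest scale (Theorem~\ref{th:loss}). Its empirical version gives a certificate that holds simultaneously for all Euler generators with given ellipticity and drift bounds. No Lipschitz constant or network size appears in it (Theorem~\ref{th:cert}).
\item An explicit generator, TRIGEN, has error $n^{-1/\max(d,2)}+\sqrt{\Delta t}$ up to logarithmic factors. It needs no discriminator and no optimization, and is trained in time linear in the size of the data (Theorem~\ref{th:algo}).
\item No estimator has a better worst-case rate (Theorem~\ref{th:lower}).
\end{itemize}
The upper bounds hold for a stronger distance, which also controls all finite-dimensional distributions, and they have versions of every order $p\ge1$.

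\section{Related works}

For one marginal in $\R^d$ with light tails, the empirical measure has worst-case error $n^{-1/\max(d,2p)}$ in Wasserstein distance of order $p$, up to a logarithm. The proof sums histogram errors over dyadic partitions \citep{dudley,fournier}. Theorem~\ref{th:loss} is an analogue of that inequality for path laws. On path space, the empirical measure of an It\^o process converges at the rate $(\log n)^{-1/2}$ in supremum norm \citep{he}, and integral norms do not improve this order for Brownian motion \citep{dereich}.

The closest results exploit the Markov property with a fixed number of dates. For a chain in $[0,1]^d$, $d\ge3$, with Wasserstein-Lipschitz kernels, \citet{backhoff} obtain the rate $n^{-1/(2d)}$, in the stronger adapted Wasserstein distance. When the forward and backward kernels are Lipschitz in total variation, \citet{bartl} obtain $n^{-1/(d+1)}$ in Wasserstein distance and show that it is sharp. The constants in both results depend on the number of dates. We obtain $n^{-1/d}$, uniformly in the number of dates and without Lipschitz kernels, once $\Delta t\le n^{-2/d}$. This is compatible with their lower bound, because we use intermediate dates and smoothing at every time scale. Among guarantees for time series generators, \citet{gao} bound the relative entropy error of conditional diffusion models. \citet{sheng} analyze a Schr\"odinger bridge generator, with a sample size that is exponential in the number of dates. Rates for the coefficients themselves rely on smoothness \citep{comte}.

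Several of our tools have precedents. Recursion \eqref{eq:rec} is a discrete Mori--Zwanzig expansion, of the kind used for transfer tensors \citep{cerrillo}, for their multi-time version \citep{jorgensen} and for coarse graining \citep{aristoff,meyer}. \citet{hsu} recover a finite hidden Markov model from three consecutive observations, under conditions on singular values that we do not need. \citet{bebendorf} iterate a weak regularity estimate to obtain exponentially accurate low-rank approximations for rough elliptic operators. Our sampler borrows the construction in successive local rounds from \citet{brandao}, and the sampling from signed marginals from \citet{bremner}. Its analysis is a disagreement argument in the spirit of \citet{berg}. The only deep external input is the hitting estimate of \citet{ks}; see \citet{arroyo} for related estimates in discrete time. To our knowledge, the inequality between three-date histograms and path laws and the resulting rate are new.

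\section{Problem formulation}\label{sec:problem}

We observe $n$ independent trajectories of a process $X$ with law $P$, on the grid $\mathcal T=\{0,\Delta t,\dots,1\}$, where $\Delta t=1/N$. Their empirical measure is $P_n$. All processes take values in $\R^d$, and the starting point is known and equal to $0$. We write $\|\cdot\|_1$ for the total mass norm of a signed measure, and $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

\paragraph{It\^o process} We consider Borel coefficients such that, for some $\Lambda>1$,
\begin{equation}\label{eq:ell}
|b(t,x)|\le\Lambda,\qquad \Lambda^{-1}I_d\le\sigma\sigma^\top(t,x)\le\Lambda I_d .
\end{equation}
An \emph{elliptic diffusion} is the member, started from $(0,0)$, of a strong Markov family of weak solutions of
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t
\]
with Borel transition function. For Lipschitz coefficients this is the usual solution.

\paragraph{Euler generators} An \emph{elliptic Euler generator} is a process
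\[
Y_t=Y_{k\Delta}+b(k\Delta,Y_{k\Delta})(t-k\Delta)+\sigma(k\Delta,Y_{k\Delta})(W_t-W_{k\Delta}),\qquad k\Delta\le t\le(k+1)\Delta,
\]
with $Y_0=0$, where $\Delta t/\Delta$ is any positive integer and $b,\sigma$ satisfy \eqref{eq:ell}. The coefficients may be neural networks of any size whose outputs are constrained by \eqref{eq:ell}.

\paragraph{Regular laws} We use only two properties of these processes. A path law $P$ is \emph{$K$-regular} if $X_0=0$, $(X_t)_{t\in\mathcal T}$ is a Markov chain with kernels $P_{s,t}$, and
\begin{itemize}
\item[(R1)] $P\big(|X_t-X_s|>Kr\sqrt{t-s}\big)\le2e^{-r^2}$ for all $0\le s<t\le1$ and $r>0$;
\item[(R2)] $\TV\big(P_{s,t}(x,\cdot),P_{s,t}(y,\cdot)\big)\le\frac1{16}$ whenever $s,t\in\mathcal T$, $t-s\ge K\Delta t$ and $|x-y|\le\sqrt{t-s}/K$.
\end{itemize}

\begin{prop}\label{prop:reg}
There is $K=K(d,\Lambda)$ such that all elliptic diffusions and all elliptic Euler generators are $K$-regular.
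\end{prop}

The proof is in Appendix~\ref{app:reg}. Ornstein--Uhlenbeck processes with nondegenerate noise are also regular, as one reads from their Gaussian kernels.

\paragraph{Evaluation} For $p\ge1$ and two laws on c\`adl\`ag paths, we set
\[
\D_p(P,Q)=\inf_{X\sim P,\;Y\sim Q}\ \sup_{t\in[0,1]}\big(\E|X_t-Y_t|^p\big)^{1/p}.
\]
The same coupling must serve for all dates, and the triangle inequality follows by gluing couplings. For every probability measure $\lambda$ on $[0,1]$, $\D_p$ dominates the Wasserstein distance of order $p$ on $L^p(\lambda;\R^d)$. In particular $\W_1\le\D_1\le\D_p$. Moreover, $\D_1$ bounds the pricing error of every payoff such that $|F(x)-F(y)|\le\int|x_t-y_t|\,\lambda(dt)$.

\section{Three-Date Generators}\label{sec:gen}

\subsection{A multiscale conditional loss}

One time lag is not enough for our purpose. Two regular processes can have the same marginals and nearly the same short-time transitions, and yet stay far apart (Appendix~\ref{app:counter}). We therefore use all dyadic lags.

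Fix an integer $L$ and a finest scale $h>0$ such that $h^2$ is a multiple of $L^2\Delta t$. Let $h_j=2^jh$, and let $J\ge0$ be the first index with $h_J>1$. Level $j$ has the following discretization.
\begin{itemize}
\item Its \emph{cells} are the cubes of the lattice $(h_j/L)\mathbb Z^d$. We identify the cell of $x$ with its corner $[x]_j=(h_j/L)\lfloor Lx/h_j\rfloor$.
\item Its \emph{dates} are the multiples of $h_j^2$ in $[0,1]$. Its \emph{sub-dates} are the multiples of $h_j^2/L$ in $[0,1]$. All of them belong to $\mathcal T$.
\end{itemize}
Let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance between discrete laws. The \emph{three-date loss} is
\begin{equation}\label{eq:loss}
\ell_p(P,Q)=\sum_{j<J}h_j^p\,H_j(P,Q),
\end{equation}
where
\[
H_j(P,Q)=\max_{s,t,u}H\Big(\Law_P\big([X_s]_j,[X_t]_j,[X_u]_j\big),\ \Law_Q\big([X_s]_j,[X_t]_j,[X_u]_j\big)\Big)
\]
and the maximum is over sub-dates of level $j$ with $s\le t\le u\le s+2h_j^2$. The loss satisfies the triangle inequality. It combines a marginal term and a conditional term: if $c$ denotes the cell at the first date, then
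\[
H^2(\mu,\nu)=\sum_c\Big(\sqrt{\mu(c)}-\sqrt{\nu(c)}\Big)^2+\sum_c\sqrt{\mu(c)\nu(c)}\;H^2\big(\mu(\cdot|c),\nu(\cdot|c)\big).
\]

\subsection{TRIGEN Algorithm}\label{sec:algo}

We now turn three-date histograms into a generator. The construction serves both as an algorithm and as the main tool for analyzing the loss.

\paragraph{Tables} Fix a level $j<J$ and put $\xi_i=[X_{ih_j^2/L}]_j$. The dates correspond to the multiples of $L$, and we only use indices up to the last date. Let $i^+$ be the first multiple of $L$ strictly larger than $i$. Given sets $\mathcal R_i$ of \emph{retained} cells, let $A_{i,l}$ be the event that $\xi_u\in\mathcal R_u$ for all $i\le u\le l$. The tables of $P$ are
\begin{align*}
\Pi_{i,l}(c;c',c'')&=P(\xi_{i^+}=c',\ \xi_l=c'',\ A_{i,l}\mid\xi_i=c), && c\in\mathcal R_i,\quad i<l<i^++L,\\
\nu_{i,l}(c',c'')&=P(\xi_i=c',\ \xi_l=c'',\ A_{i,l}), && i\text{ a multiple of }L,\quad i\le l<i+L.
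\end{align*}
If a cell has probability zero, conditioning on it means starting the chain from its corner. Below, $\hat\Pi_{i,l}(c;\cdot)$ and $\hat\nu_{i,l}$ are approximate tables. They are nonnegative, have mass at most one, and vanish unless $c''\in\mathcal R_l$.

\paragraph{Windows} A \emph{window} is a run of $m+1\le12L$ consecutive dates of level $j$. Shift the indices so that these dates are $0,L,\dots,mL$, and let $\mu$ be the law of $(\xi_0,\xi_L,\dots,\xi_{mL})$ under $P$. Put $I_k=\{kL,\dots,kL+L-1\}$ for $k<m$, and $I_m=\{mL\}$.

Given a bounded function $f(z_0,\dots,z_m)$ of $m+1$ cells, set $g_{mL}(z;c)=f(z)$. For $k<m$, $i\in I_k$, $z=(z_0,\dots,z_k)$ and $c\in\mathcal R_i$, define by backward induction on $i$
\begin{equation}\label{eq:rec}
g_i(z;c)=\sum_{c',c''}\bigg[\sum_{l\in I_{k+1}}\hat\Pi_{i,l}(c;c',c'')\,g_l(z,c';c'')-\sum_{l\in I_k,\ l>i}\hat\Pi_{i,l}(c;c',c'')\,g_l(z;c'')\bigg].
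\end{equation}
Thus $g_i$ is the regression, on the current cell, of what the later regressions have left unexplained. These are finitely many integrations against finite kernels. Hence there is a finite signed measure $\hat\mu$ such that, for all $f$,
\begin{equation}\label{eq:muhat}
\sum_z\hat\mu(z)f(z)=\sum_{l\in I_0}\sum_{c',c''}\hat\nu_{0,l}(c',c'')\,g_l(c';c'').
\end{equation}
This is our estimate of $\mu$.

\paragraph{Sampling} A \emph{token} is the cell occupied at one date of one level. Level $J$ has a single token, equal to $0$. We draw the levels $j=J-1,\dots,0$ in turn. The dates of level $j$ are cut into consecutive \emph{blocks} of $4L$ dates, numbered from $0$, of which the last may be incomplete. We fill all even blocks first and then all odd blocks, each from left to right.

The window of a block is its union with the adjacent blocks. The \emph{context} of a token consists of the tokens of levels $j$ and $j+1$ that are already drawn and whose dates lie in this window. The token at position $k$ of the window takes the value $c$ with probability proportional to
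\begin{equation}\label{eq:pred}
\big(\hat\mu\{z:\ z_k=c\text{ and }z\text{ agrees with the context}\}\big)_+ .
\end{equation}
Here $z$ agrees with a token of level $j+1$ at position $k'$ if $[z_{k'}]_{j+1}$ equals that token. If all the weights \eqref{eq:pred} vanish, the token is $0$.

Finally, let $\hat Z_j(t)$ be the token drawn at the last date of level $j$ that does not exceed $t$. Put $Y^J_t=0$ and
\begin{equation}\label{eq:clip}
Y^j_t=\text{the projection of }\hat Z_j(t)\text{ on the closed ball with center }Y^{j+1}_t\text{ and radius }Lh_j .
\end{equation}
The output is the step function $Y=Y^0$. It always satisfies $|Y_t|\le2L$.

\paragraph{Parameters} For $n$ trajectories and a given $p\ge1$, we take
\begin{equation}\label{eq:param}
L=\lceil5\log_2n\rceil,\qquad h^2=\text{the smallest multiple of }L^2\Delta t\text{ that is at least }n^{-2/\max(d,2p)}.
\end{equation}
Algorithm~\ref{alg} summarizes the method. It does not use $K$ or $\Lambda$.

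\begin{algorithm}[h]
\caption{Algorithm TRIGEN.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $n$ trajectories, split into a first group of size $\lfloor n/2\rfloor$ and a second group; $L,h$ from \eqref{eq:param}
\FOR{$j=0,\dots,J-1$}
\STATE $\mathcal R_i\leftarrow$ the cells occupied at sub-date $i$ by at least $L^{4d+6}$ trajectories of the first group
\STATE $\hat\Pi,\hat\nu\leftarrow$ the empirical tables of the second group, with $0/0=0$
\STATE Delete every entry in which some cell is farther than $Lh_j$ from the first cell of the entry
\ENDFOR
\STATE {\bfseries To generate a path:} draw the tokens by \eqref{eq:rec}--\eqref{eq:pred} and return $Y$ from \eqref{eq:clip}
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

The first result is deterministic.

\begin{theorem}\label{th:loss}
Let $p\ge1$. There are $L_0=L_0(d,K)$ and $C=C(d,p,K)$ with the following property. Suppose that $L\ge L_0$, that $h^2$ is a multiple of $L^2\Delta t$, and that $2^{-L}\le h^p$. Then all $K$-regular laws $P$ and $Q$ satisfy
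\[
\D_p(P,Q)^p\le C\,L^{p+3}\big(h^p+\ell_p(P,Q)\big).
\]
\end{theorem}

The constants do not depend on $N$, and $L$ can be taken of order $\log(1/h)$. Level $j$ has about $h_j^{-2}$ dates, and yet its error enters with the small weight $h_j^p$. This is what permits the use of very fine cells, whose histograms are noisy.

In the next two theorems, $L$ and $h$ are given by \eqref{eq:param}, and
\[
\varepsilon_n=n^{-1/\max(d,2p)}+\sqrt{\Delta t}.
\]
The exponent $\alpha$ depends only on $(d,p)$, and the threshold $n_0$ only on $(d,p,K)$.

\begin{theorem}\label{th:cert}
Let $P$ be $K$-regular and $n\ge n_0$. With probability at least $1-1/n$, we have $\ell_p(P_n,P)\le(\log n)^\alpha\varepsilon_n^p$ and, simultaneously for all $K$-regular $Q$,
\[
\D_p(P,Q)^p\le(\log n)^\alpha\big(\varepsilon_n^p+\ell_p(P_n,Q)\big).
\]
\end{theorem}

The law $Q$ may depend on the data in any way. By Proposition~\ref{prop:reg}, an elliptic Euler generator is therefore certified by its training loss, however large its networks are. If $\hat Q$ minimizes the empirical loss over a class $\mathcal G$ of $K$-regular laws, the triangle inequality bounds $\D_p(P,\hat Q)^p$ by $\varepsilon_n^p+\inf_{Q\in\mathcal G}\ell_p(P,Q)$, up to logarithmic factors. TRIGEN needs neither a class $\mathcal G$ nor a minimization.

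\begin{theorem}\label{th:algo}
Let $P$ be $K$-regular and $n\ge n_0$. Let $\hat P$ be the law of the output of TRIGEN given the data. Then
\[
\D_p(P,\hat P)\le(\log n)^\alpha\,\varepsilon_n
\]
with probability at least $1-1/n$, and the same bound holds in expectation. Counting arithmetic operations and table accesses at unit cost, training takes $O(nNd)$ operations, and generating one path takes at most $N(\log n)^\alpha$ operations.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:main}.

\section{Optimality of the rate}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $\Lambda>1$, and let $\mathcal P$ be the set of laws of elliptic diffusions whose coefficients are smooth and satisfy \eqref{eq:ell}, with no prescribed bound on their derivatives. There is $\kappa=\kappa(d,\Lambda)>0$ such that, for all $n,N\ge1$ and every estimator $\hat P$ based on $n$ trajectories observed on $\mathcal T$,
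\[
\sup_{P\in\mathcal P}\E\,\W_1(P,\hat P)\ge\kappa\big(n^{-1/\max(d,2)}+\sqrt{\Delta t}\big).
\]
The first term remains if the trajectories are observed continuously.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\W_1\le\D_p$, Theorems~\ref{th:algo} and~\ref{th:lower} determine the minimax rate over elliptic diffusions up to logarithmic factors. This holds for $\W_1$ and $\D_1$ in every dimension, and for $\D_p$ when $p\le d/2$.

\section*{Conclusion}

For uniformly elliptic diffusions with bounded measurable coefficients, histograms of three nearby dates control the law of the whole trajectory, for transport costs that are additive in time. They certify elliptic Euler generators of any size, and they lead to an explicit generator whose $\W_1$ rate is minimax up to logarithmic factors.

The results have limits. The exponent $\alpha$ grows with $d$ and the constants are large, so the algorithm as stated is a theoretical one, and we report no experiments. We do not treat the adapted Wasserstein distance, the optimal rate in supremum norm, or the convergence of gradient descent on \eqref{eq:loss}. We do not know whether Theorem~\ref{th:loss} holds with two dates in place of three.

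\section*{Broader impact}

A bound computed from the training data can help to validate generators used in finance and energy. Ours assumes independent trajectories of a fully observed Markov process, which should be examined in each application. It does not by itself guarantee the quality of hedging or control strategies optimized on generated paths.

\newpage
\appendix

\section{Material of Section \ref{sec:problem}: proof of Proposition \ref{prop:reg}}\label{app:reg}

In this appendix, constants depend only on $d$ and $\Lambda$, and $B_r(y)$ is an open ball, with $B_r=B_r(0)$. Replacing $\sigma$ by $(\sigma\sigma^\top)^{1/2}$ does not change the laws, so we take $\sigma$ symmetric. Property (R1) follows from the bound on the drift and from the exponential martingale inequality, applied to each coordinate. For (R2) we use the Krylov--Safonov estimate in the following form \citep[Theorem 3.10]{krylov}.

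\medskip
\noindent\textbf{Hitting estimate.} \emph{For every $q>0$ there is $\kappa(q,d,\Lambda)>0$ with the following property. Let $r\le1$, and let $\Gamma\subset[r^2/4,r^2)\times B_r$ be compact with $|\Gamma|\ge qr^2|B_r|$. Let $Y$ be an It\^o process with adapted coefficients satisfying \eqref{eq:ell}, started from a point of $[0,r^2/4)\times B_{r/2}$. Then, with probability at least $\kappa$, $(t,Y_t)$ hits $\Gamma$ before $Y$ leaves $B_r$.}

\medskip
The reference assumes $d\ge2$. The case $d=1$ follows by adding an independent Brownian coordinate.

Consider an Euler generator with grid $G=\{0,\Delta,\dots,1\}$. Fix $s<t_*$ in $\mathcal T$ and a Borel set $A$, and put $u(t,x)=P_{t,t_*}(x,A)\in[0,1]$. Then $u(t,Y_t)$ is a martingale along $G$. By translation, it is enough to study $u$ near $x=0$. Let $\omega(r)$ be the oscillation of $u$ on $C_r=(G\cap[s,s+r^2])\times B_r$. We claim that
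\begin{equation}\label{eq:osc}
\omega(r/4)\le(1-\kappa_1)\,\omega(2r)+C\Delta/r^2\qquad\text{for }2\sqrt\Delta\le r\le\tfrac12\sqrt{t_*-s}.
\end{equation}

Let $u_-$ and $u_+$ be the infimum and supremum of $u$ on $C_{2r}$. The set $G'=G\cap[s+r^2/2,s+r^2]$ has at least $r^2/(4\Delta)$ elements. Replacing $A$ by its complement if necessary, we may assume that the sets
\[
\Gamma_t=\{x\in B_r:\ u(t,x)\ge(u_-+u_+)/2\},\qquad t\in G',
\]
fill on average at least half of $B_r$. Let $q=2^{-d-2}$, and let $\Gamma_t'$ be the set of $y\in B_r$ such that $\Gamma_t$ fills at least a fraction $q$ of $B_{\sqrt\Delta}(y)$. For $x\in B_r$, the ball $B_r$ fills at least a fraction $2^{-d}$ of $B_{\sqrt\Delta}(x)$. By Fubini's theorem, the fraction of $B_{\sqrt\Delta}(y)$ filled by $\Gamma_t$ therefore has mean at least $2q$ over $(t,y)\in G'\times B_r$. Hence the sets $\Gamma'_t$ fill on average at least a fraction $q$ of $B_r$. It follows that
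\[
\bigcup_{t\in G'}(t-\Delta,t-\Delta/2)\times\Gamma'_t\ \subset\ [s+r^2/4,s+r^2)\times B_r
\]
has measure at least $qr^2|B_r|/8$. Let $\Gamma$ be a compact subset with at least half of this measure.

Start $Y$ from a point of $C_{r/4}$. With probability bounded below, it hits $\Gamma$ before leaving $B_r$, at some point $(v,y)$ with $t-\Delta<v<t-\Delta/2$ and $y\in\Gamma'_t$. Given the past at that time, $Y_t$ is Gaussian, and its density is at least $C^{-1}\Delta^{-d/2}$ on $B_{\sqrt\Delta}(y)$. So $Y_t\in\Gamma_t$ with conditional probability bounded below.

Let $\tau$ be the first time $t\in G$ at which $Y_t\notin B_r$, or $t\in G'$ and $Y_t\in\Gamma_t$, or $t=\max G'$. We have shown that $u(\tau,Y_\tau)\ge(u_-+u_+)/2$ with probability at least some $2\kappa_1>0$. The event $Y_\tau\notin B_{2r}$ requires one of at most $r^2/\Delta$ steps to be longer than $r$. By a fourth moment bound, its probability is at most $C\Delta/r^2$. Optional stopping gives $u\ge u_-+\kappa_1\omega(2r)-C\Delta/r^2$ on $C_{r/4}$, which proves \eqref{eq:osc}.

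Iterating \eqref{eq:osc} gives
\[
\omega\big(8^{-k}\sqrt{t_*-s}\big)\le(1-\kappa_1)^k+C\,64^k\Delta/(t_*-s)\qquad\text{if }t_*-s\ge64^k\Delta.
\]
Fix $k$ with $(1-\kappa_1)^k\le1/32$, and then $K>64^k\max(1,32C)$. Since $\Delta\le\Delta t$ and $A$ is arbitrary, (R2) follows.

For a diffusion, take $G=[0,1]$ and $\Delta=0$. Let $\Gamma$ be a compact subset of $\{(t,x):t\in G',\ t<s+r^2,\ x\in\Gamma_t\}$ with at least half of its measure. Stop the process when it hits $\Gamma$, leaves $B_r$ or reaches time $s+r^2$. There is no overshoot, and the strong Markov property gives \eqref{eq:osc}. The conclusion is the same. \qed

\section{Material of Section \ref{sec:gen}}\label{app:main}

In this appendix, $C$ depends only on $(d,p,K)$. We take $L_0$ so large that $L\ge L_0$ implies $L\ge\max(10,K,2dK^2)$ and $K\sqrt{2L}+\sqrt d\le L/3$. Two sub-dates of level $j$ are at least $h_j^2/L\ge K\Delta t$ apart, and a cell has diameter $\sqrt d\,h_j/L\le h_j/(K\sqrt L)$. So (R2) gives, for sub-dates $s<t$ of level $j$,
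\begin{equation}\label{eq:cell}
\|P_{s,t}(x,\cdot)-P_{s,t}(y,\cdot)\|_1\le1/8\qquad\text{whenever }[x]_j=[y]_j .
\end{equation}
If $h>1$, then $J=0$, the loss vanishes and the generator returns the zero path. All distances are then at most $C$ by (R1), and under \eqref{eq:param} we have $L\varepsilon_n\ge h>1$. The three theorems are trivial in that case, so we assume $h\le1$.

\subsection{Counterexample}\label{app:counter}

Let $d=2$, let $O_t$ be the rotation of angle $t$, and let $P$ and $Q$ be the laws of $(O_tW_t)$ and $(W_t)$. Both are $K$-regular for an absolute constant $K$, and they have the same marginals. The first process has unit volatility and a drift of norm $|X_t|$. By Girsanov's theorem, the relative entropy of the two laws on an interval of length $2h^2$ is at most $2h^2$. Hence $H_0(P,Q)\le\sqrt2\,h$. However, $\E[X_1X_{1/2}^\top]$ equals $O_{1/2}/2$ under $P$ and $I_2/2$ under $Q$, so $\D_1(P,Q)$ is a positive constant. A bound on $\D_1$ that is linear in $H_0$ alone must therefore multiply it by a factor of order at least $1/h$. In $\ell_1$ it is multiplied by $h$.

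\subsection{Two inequalities for conditional laws}

Let $\mu,\nu$ be finite measures, and let $c$ range over a countable partition. Then
\begin{align}
\sum_c\mu(c)\,\TV\big(\mu(\cdot|c),\nu(\cdot|c)\big)&\le\|\mu-\nu\|_1,\label{eq:E1}\\
\mu(c)\,\|\mu(\cdot|c)-\nu(\cdot|c)\|_1^2&\le16\sum_{v\in c}\big(\sqrt{\mu(v)}-\sqrt{\nu(v)}\big)^2,\label{eq:E2}
\end{align}
where the measures are discrete in \eqref{eq:E2}. Both follow from the inequality $\|a\|\cdot\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|$, valid in any normed space. For \eqref{eq:E1}, apply it to the restrictions of $\mu$ and $\nu$ to $c$. For \eqref{eq:E2}, apply it to their square roots in $\ell^2$, and use $\|\mu'-\nu'\|_1\le2H(\mu',\nu')$ for probability measures. If $\nu(c)=0$, both hold with any measure of mass at most one in place of $\nu(\cdot|c)$.

\subsection{From three dates to a window}

Fix a $K$-regular law $P$, a window, retained sets and approximate tables. Let $\pi_i$ be the law of the state at sub-date $i$ under $P$. Put
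\[
\delta_{i,l}(c)=\|\hat\Pi_{i,l}(c;\cdot)-\Pi_{i,l}(c;\cdot)\|_1 .
\]
Let $\delta$ be the largest of the numbers $\big(\sum_{c\in\mathcal R_i}\pi_i(c)\delta_{i,l}(c)^2\big)^{1/2}$ and $\|\hat\nu_{0,l}-\nu_{0,l}\|_1$, over the indices of the window. We call the approximate tables \emph{stable} if $|f|\le1$ implies $|g_i|\le4$ for all $i$ in \eqref{eq:rec}. Stability does not refer to $P$.

\begin{lemma}\label{lem:window}
\emph{(a)} If $\delta_{i,l}(c)\le1/(240L^2)$ for all $i,l$ and all $c\in\mathcal R_i$, then the tables are stable.

\emph{(b)} If the tables are stable, then $\|\hat\mu-\mu\|_1\le200L^2(\delta+2^{-L})+P(A_{0,mL}^c)$.
\end{lemma}

\begin{proof}
Kill the chain at the first sub-date $i$ of the window with $\xi_i\notin\mathcal R_i$. Let $P_i$ be the kernel of the killed chain from sub-date $i$ to $i+1$, and let $\E_{i,x}$ be its expectation when started from $x$ at sub-date $i$. Functions of the state at sub-date $i$ are extended by zero outside the retained cells. A term $g_l(\cdots;\xi_l)$ counts as zero if the chain is dead at $l$.

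\emph{A contraction.} For $x$ in a cell $c\in\mathcal R_i$, define the signed kernel
\[
\Theta_i(x,\cdot)=P_i(x,\cdot)-\int P_i(y,\cdot)\,\pi_i(dy|c),
\]
and put $\Theta_i(x,\cdot)=0$ for other $x$. By \eqref{eq:cell}, its variation $|\Theta_i|(x,\cdot)$ has mass at most $1/8$. Also $\int\pi_i(dx)|\Theta_i|(x,\cdot)\le2\pi_{i+1}$. For $\varphi\ge0$, Cauchy--Schwarz gives $(|\Theta_i|\varphi)^2\le\frac18|\Theta_i|(\varphi^2)$. Therefore
\begin{equation}\label{eq:contr}
\big\||\Theta_i|\varphi\big\|_\infty\le\tfrac18\|\varphi\|_\infty,\qquad
\big\||\Theta_i|\varphi\big\|_{L^2(\pi_i)}\le\tfrac12\|\varphi\|_{L^2(\pi_{i+1})}.
\end{equation}

\emph{The residuals.} Let $|f|\le1$. For $z=(z_0,\dots,z_k)$, put
\[
S_k(z)=\sum_{l\in I_k}g_l(z;\xi_l),\qquad v_k(z;x)=\E_{kL,x}\,S_k(z).
\]
For $k<m$ and $kL\le i\le(k+1)L$, put
\[
r^k_i(z;x)=\E_{i,x}\Big[S_{k+1}(z,\xi_{(k+1)L})-\sum_{l\in I_k,\ l\ge i}g_l(z;\xi_l)\Big].
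\]
At the two ends of this range,
\begin{equation}\label{eq:ends}
r^k_{(k+1)L}(z;x)=v_{k+1}(z,[x]_j;x),\qquad v_k=P_{kL}\cdots P_{(k+1)L-1}\,r^k_{(k+1)L}-r^k_{kL}.
\end{equation}
For $i\in I_k$, the Markov property gives
\begin{equation}\label{eq:step}
r^k_i(z;x)=P_ir^k_{i+1}(z;x)-g_i(z;[x]_j).
\end{equation}
Let $e_i(z;c)$ be the average of $r^k_i(z;\cdot)$ under $\pi_i(\cdot|c)$. It equals the right side of \eqref{eq:rec} computed with $\Pi$, minus the same expression computed with $\hat\Pi$. Hence, if $|g_l|\le4$ for all $l>i$,
\begin{equation}\label{eq:ei}
\sup_z|e_i(z;c)|\le4\sum_l\delta_{i,l}(c),
\end{equation}
where the sum has fewer than $2L$ terms. The last term of \eqref{eq:step} is constant on each cell. Subtracting the cell average from \eqref{eq:step} thus yields the key identity
\begin{equation}\label{eq:key}
r^k_i(z;x)=e_i(z;[x]_j)+\Theta_ir^k_{i+1}(z;x).
\end{equation}

\emph{Proof of (a).} We show by backward induction on $k$ that $|v_k|\le1+(m-k)/(12L)$ and that $|g_l|\le4$ for $l\ge kL$. This is clear for $k=m$. Assume it for $k+1$. Then $|r^k_{(k+1)L}|\le2$ by \eqref{eq:ends}. Going down through $i\in I_k$, we obtain successively from \eqref{eq:contr} and \eqref{eq:step}--\eqref{eq:key}
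\[
\|r^k_i\|_\infty\le\frac1{30L}+\frac18\|r^k_{i+1}\|_\infty\le2,\qquad \|g_i\|_\infty\le\|r^k_i\|_\infty+\|r^k_{i+1}\|_\infty\le4 .
\]
After $L$ steps, $\|r^k_{kL}\|_\infty\le\frac87\cdot\frac1{30L}+2\cdot8^{-L}\le\frac1{12L}$. The bound on $v_k$ follows from \eqref{eq:ends}.

\emph{Proof of (b).} Let $\varphi^k_i(x)=\sup_z|r^k_i(z;x)|$. By stability, $\varphi^k_{(k+1)L}\le4L$. By \eqref{eq:contr}, \eqref{eq:ei} and \eqref{eq:key},
\[
\|\varphi^k_i\|_{L^2(\pi_i)}\le8L\delta+\tfrac12\|\varphi^k_{i+1}\|_{L^2(\pi_{i+1})},\qquad\text{so}\qquad
\|\varphi^k_{kL}\|_{L^2(\pi_{kL})}\le16L\delta+4L2^{-L}.
\]
Start the killed chain from $\pi_0$, and let $s_k$ be the expectation of $S_k(\xi_0,\xi_L,\dots,\xi_{kL})$. By the Markov property at sub-date $kL$, the difference $s_{k+1}-s_k$ is the expectation of $r^k_{kL}$, evaluated at $(\xi_0,\dots,\xi_{kL})$ and at the current state. Hence $|s_{k+1}-s_k|\le\int\varphi^k_{kL}\,d\pi_{kL}$. Next, $s_m$ differs from $\sum_z\mu(z)f(z)$ by at most $P(A^c_{0,mL})$. Finally, $s_0$ is the right side of \eqref{eq:muhat} computed with $\nu$ in place of $\hat\nu$, so it differs from $\sum_z\hat\mu(z)f(z)$ by at most $4L\delta$. We add these bounds, use $m<12L$, and take the supremum over $f$.
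\end{proof}

\subsection{From windows to the whole path}

We first show that a run of tokens almost separates the past from the future.

\begin{lemma}\label{lem:screen}
Let $P$ be $K$-regular, let $t_0<\dots<t_w$ be consecutive dates of one level, and let $B$ be the vector of their tokens. Let $U$ and $V$ be discrete functions of $(X_t)_{t\in\mathcal T,\,t\le t_0}$ and of $(X_t)_{t\in\mathcal T,\,t\ge t_w}$ respectively. Consider the law which has the same marginals on $(U,B)$ and on $(B,V)$ as $\Law(U,B,V)$, and under which $U$ and $V$ are independent given $B$. Its distance to $\Law(U,B,V)$ in $\|\cdot\|_1$ is at most $2\cdot8^{-w}$.
\end{lemma}

\begin{proof}
Write $B=(Z_0,\dots,Z_w)$, and put
\[
\rho_k=\Law(X_{t_k}\mid X_{t_0},Z_0,\dots,Z_k),\qquad \rho'_k=\Law(X_{t_k}\mid Z_0,\dots,Z_k),\qquad \theta_k=\TV(\rho_k,\rho_k').
\]
The measure $\rho_k-\rho'_k$ is $\theta_k$ times a difference of two probability measures on the cell $Z_k$. By \eqref{eq:cell}, $\|(\rho_k-\rho'_k)P_{t_k,t_{k+1}}\|_1\le\theta_k/8$. The laws $\rho_{k+1}$ and $\rho'_{k+1}$ are obtained by conditioning $\rho_kP_{t_k,t_{k+1}}$ and $\rho'_kP_{t_k,t_{k+1}}$ on the cell $Z_{k+1}$. Given $(X_{t_0},Z_0,\dots,Z_k)$, this cell is drawn from the first of these two measures. So \eqref{eq:E1} gives $\E\theta_{k+1}\le\E\theta_k/8$, and $\E\theta_w\le8^{-w}$.

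By the Markov property, $\Law(V\mid U,X_{t_0},B)$ and $\Law(V\mid B)$ are the images of $\rho_w$ and $\rho'_w$ under the same kernel. By convexity, $\E\,\TV\big(\Law(V|U,B),\Law(V|B)\big)\le8^{-w}$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:path}
Let $P$ be $K$-regular and $2^{-L}\le h^p$. Suppose that $\|\hat\mu-\mu\|_1\le\eta_j$ for every window of level $j$, for all $j<J$. Then the law $\hat P$ generated by \eqref{eq:pred}--\eqref{eq:clip} satisfies
\[
\D_p(P,\hat P)^p\le CL^{p+1}\Big(h^p+\sum_{j<J}h_j^p\eta_j\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the context is almost sufficient.} List the true tokens of $X\sim P$ in the order used by the sampler, and consider a token $Z$ of level $j$. The tokens of levels above $j+1$ are functions of those of level $j+1$. The tokens listed before $Z$ thus amount to a triple $(U_-,\chi,U_+)$. Here $\chi$ is the context, and $U_-$ and $U_+$ collect the listed tokens of levels $j$ and $j+1$ that are dated before and after the window.

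If $U_-$ is not empty, the block to the left of $Z$ exists and is complete. If the block of $Z$ is even, the part of $\chi$ in that left block is a run of $L$ consecutive tokens of level $j+1$. If it is odd, this part amounts to a run of $4L$ consecutive tokens of level $j$. In both cases, $U_-$ is dated before the run, while $Z$, $U_+$ and the rest of $\chi$ are dated after it. Apply Lemma~\ref{lem:screen} with this run as $B$. Under the approximating law, the conditional law of $Z$ given $(U_-,\chi,U_+)$ is the true law $\Law(Z|\chi,U_+)$. So \eqref{eq:E1} gives
\[
\E\,\TV\big(\Law(Z|U_-,\chi,U_+),\Law(Z|\chi,U_+)\big)\le2\cdot8^{1-L}.
\]
If $U_+$ is not empty, the block to the right is complete. The conclusion of Lemma~\ref{lem:screen} is symmetric in $U$ and $V$, so the same argument removes $U_+$ at the same cost.

The pair $(\chi,Z)$ is a function of the level $j$ tokens of the window. The image of $\hat\mu$ under this function is within $\eta_j$ of $\Law(\chi,Z)$ in $\|\cdot\|_1$, and so is the positive part of this image. Let $\hat K(\cdot|\chi)$ be the sampling rule \eqref{eq:pred}. One more use of \eqref{eq:E1} gives
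\begin{equation}\label{eq:fault}
\E\,\TV\big(\Law(Z|U_-,\chi,U_+),\hat K(\cdot|\chi)\big)\le\eta'_j:=\eta_j+4\cdot8^{1-L}.
\end{equation}

\emph{Step 2: the coupling.} Draw the true and generated tokens together, in the order of the sampler. At each step, use a maximal coupling of two laws: that of the true token given the previous true tokens, and $\hat K$ applied to the generated context. Each of the two sequences has the correct law. At the end, draw $X$ given its tokens.

Call a token \emph{wrong} if its two versions differ. Call it a \emph{fault} if it is wrong although the two versions of its context agree. By \eqref{eq:fault}, a given token of level $j$ is a fault with probability at most $\eta_j'$.

\emph{Step 3: faults have local effects.} A wrong token that is not a fault has a wrong token in its context, and that token was drawn earlier. The token of level $J$ is never wrong. Following such links backwards, we therefore reach a fault.

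Along this chain the level never decreases. Within one level, the chain can change blocks only by passing from an odd block to an adjacent even block, hence at most once. It then passes to the next level inside the window of its current block. The links that start at level $i$ thus move the date by at most three block lengths in total, that is, by at most $12Lh_i^2$. Since $\sum_{i'\le i}h_{i'}^2\le\frac43h_i^2$, a wrong token of level $j$ requires a fault at some level $i\ge j$, within time $16Lh_i^2$ of its date. Level $i$ has at most $33L$ dates in this range. Therefore
\begin{equation}\label{eq:wrong}
\mathbb P(\text{a given token of level }j\text{ is wrong})\le33L\sum_{j\le i<J}\eta_i'.
\end{equation}

\emph{Step 4: the error at time $t$.} Let $Z_j(t)$ be the true version of $\hat Z_j(t)$. Let $\Omega_t$ be the event that $|X_t-Z_j(t)|\le Lh_j/3$ for all $j\le J$. We have $J\le L+1$, so (R1) with $r=\sqrt L$ gives $\mathbb P(\Omega_t^c)\le2(J+1)e^{-L}\le C2^{-L}$. Using $|Y_t|\le2L$ and (R1) again,
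\[
\E\big[|X_t-Y_t|^p;\Omega_t^c\big]\le(3L)^p\,\mathbb P(\Omega_t^c)+\E\big[(3|X_t|)^p;|X_t|>L\big]\le CL^p2^{-L}\le CL^ph^p.
\]
On $\Omega_t$ we have $|Z_j(t)-Z_{j+1}(t)|\le Lh_j$, so the projections \eqref{eq:clip} are inactive until a wrong token is met. If none of the tokens $\hat Z_j(t)$ is wrong, then $|X_t-Y_t|\le Lh$. Otherwise, let $j$ be the largest level at which $\hat Z_j(t)$ is wrong. Then $Y^{j+1}_t=Z_{j+1}(t)$ and $|Y_t-Y_t^{j+1}|\le2Lh_j$, so $|X_t-Y_t|\le3Lh_j$. By \eqref{eq:wrong},
\[
\E|X_t-Y_t|^p\le CL^ph^p+33L\,(3L)^p\sum_{i<J}\eta'_i\sum_{j\le i}h_j^p .
\]
We conclude with $\sum_{j\le i}h_j^p\le2h_i^p$ and $8^{-L}\sum_{i<J}h_i^p\le2h^p$. The coupling does not depend on $t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:loss}}

Retain all cells, and let $\hat P$ be the law generated from the exact tables of $Q$. By Lemma~\ref{lem:window}(a), applied to $Q$, these tables are stable.

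Relative to $Q$ they have $\delta=0$. Lemmas~\ref{lem:window}(b) and~\ref{lem:path} give $\D_p(Q,\hat P)^p\le CL^{p+3}h^p$.

Each table involves at most three sub-dates within time $2h_j^2$. Relative to $P$, inequality \eqref{eq:E2} therefore gives $\delta\le4H_j(P,Q)$ at level $j$. The same two lemmas give $\D_p(P,\hat P)^p\le CL^{p+3}(h^p+\ell_p(P,Q))$. The triangle inequality concludes the proof. \qed

\subsection{Proof of Theorems \ref{th:cert} and \ref{th:algo}}

Here $\alpha$ depends only on $(d,p)$ and may change from line to line. Constants are absorbed into $L^\alpha$ by taking $n\ge n_0$. The choice \eqref{eq:param} gives
\[
h\le L\varepsilon_n,\qquad nh^d\ge1,\qquad nh^2\ge1,\qquad 2^{-L}\le n^{-5}\le n^{-1/2}\le h^p,\qquad J\le L.
\]
Put $\beta_j=(nh_j^d)^{-1/2}$, so that $n^{-1/2}\le\beta_j\le1$ for $j<J$. If $d>2p$, then $h_j^p\beta_j\le h^p\beta_0\le h^p$. If $d\le2p$, then $h_j^p\beta_j\le n^{-1/2}\le h^p$. In both cases,
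\begin{equation}\label{eq:sum}
\sum_{j<J}h_j^p\beta_j\le Lh^p .
\end{equation}

\paragraph{Concentration} Let $M=(3L^2)^d$. Call a cell $c$ of level $j<J$ \emph{central} if $|c|\le L$. There are at most $Mh_j^{-d}$ central cells, and at most $M$ cells within distance $Lh_j$ of a given cell. For indices $i',l\in[i,i+2L]$, call a value of $(\xi_i,\xi_{i'},\xi_l)$ \emph{typical} if its first cell is central and the other two are within $Lh_j$ of the first. By (R1), the triple is typical except with probability $6e^{-L}$.

Let $\hat q$ be the frequency of an event of probability $q$ among $n'\ge n/3$ independent trials. Relative entropy dominates $H^2$, so Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\big(\sqrt{\hat q}-\sqrt q\big)^2\le L/n'\le3L/n
\end{equation}
except with probability $2e^{-L}$. We require that all triples of all $n$ trajectories be typical, and that \eqref{eq:chernoff} hold for the following events, at all levels and for all indices:
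\begin{itemize}
\item the typical values of $(\xi_i,\xi_{i'},\xi_l)$, in the whole sample;
\item the central values of $\xi_i$, in the first group;
\item the values of $(\xi_i,\xi_{i'},\xi_l,\mathbf 1_{A_{i,l}})$ with a typical triple, in the second group.
\end{itemize}
For the last family we condition on the first group, which fixes the retained sets. There are at most $CL^3h^{-2}\le CL^3n$ choices of level and indices, and at most $CM^3h^{-d}\le CM^3n$ events for each choice. All requirements thus hold except with probability $L^\alpha n^2e^{-L}\le1/n$. We work on this event.

\paragraph{Proof of Theorem \ref{th:cert}} Summing \eqref{eq:chernoff} over the typical values gives
\[
H_j(P_n,P)^2\le3LM^3\beta_j^2+6e^{-L}\le L^\alpha\beta_j^2.
\]
By \eqref{eq:sum}, $\ell_p(P_n,P)\le L^\alpha h^p$. For any $K$-regular $Q$, we insert $\ell_p(P,Q)\le\ell_p(P_n,P)+\ell_p(P_n,Q)$ into Theorem~\ref{th:loss} and use $h\le L\varepsilon_n$. \qed

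\paragraph{Proof of Theorem \ref{th:algo}: accuracy} Let $n_*=L^{4d+6}$. Every retained cell is central. By \eqref{eq:chernoff}, a retained cell has $\pi_i(c)\ge n_*/(2n)$, and a central cell that is not retained has $\pi_i(c)\le12n_*/n$. A window has at most $12L^2$ sub-dates, so
\[
P(A^c_{0,mL})\le12L^2\big(12Mn_*\beta_j^2+2e^{-L}\big)\le L^\alpha\beta_j .
\]
No table entry is deleted, because all observed triples are typical. For a retained cell $c$, \eqref{eq:E2} and \eqref{eq:chernoff} give
\begin{equation}\label{eq:tab}
\pi_i(c)\,\delta_{i,l}(c)^2\le16\big(2M^2\cdot3L/n+6e^{-L}\big)\le CL^{4d+1}/n .
\end{equation}
Dividing by $\pi_i(c)$ yields $\delta_{i,l}(c)\le CL^{-5/2}\le1/(240L^2)$. By Lemma~\ref{lem:window}(a), the tables are stable.

We sum \eqref{eq:tab} over the at most $Mh_j^{-d}$ retained cells, and we bound $\|\hat\nu_{0,l}-\nu_{0,l}\|_1$ by twice the Hellinger error for $(\xi_0,\xi_l,\mathbf 1_{A_{0,l}})$. This gives $\delta\le L^\alpha\beta_j$. By Lemma~\ref{lem:window}(b), $\|\hat\mu-\mu\|_1\le L^\alpha\beta_j$ for all windows of level $j$. Lemma~\ref{lem:path} and \eqref{eq:sum} now give $\D_p(P,\hat P)^p\le L^\alpha h^p$, which is the bound in probability. We always have $\D_p(P,\hat P)\le2L+C$, so the exceptional event adds at most $CL/n$ to the expectation.

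\paragraph{Proof of Theorem \ref{th:algo}: cost} All levels together have at most $3L/h^2\le3N/L$ sub-dates. Each trajectory updates $O(L)$ counters per sub-date, and the indicators of the events $A_{i,l}$ are updated along the way. Training therefore takes $O(nNd)$ operations.

There are at most $3h^{-2}\le N$ tokens to draw. The event in \eqref{eq:pred} corresponds to a product $f(z)=\prod_kf_k(z_k)$ of indicator functions. For such $f$, induction in \eqref{eq:rec} shows that $g_i(z;c)=\bar g_i(c)\prod_{k'\le k}f_{k'}(z_{k'})$ for $i\in I_k$. The recursion thus runs on functions $\bar g_i$ of a single cell.

Expand \eqref{eq:muhat} as a signed sum of products of table entries. Each product is a chain of at most $12L^2$ entries, in which consecutive entries share a cell. After the deletion step, every cell of an entry is within $Lh_j$ of its first cell. The first date of each block is a date of level $j+1$, so the context contains a token $c_*$ of that level. In a nonzero term, some cell of the chain lies in $c_*$. All cells of the chain, including the candidate value $c$, are then within $13L^3h_j$ of $c_*$. We may restrict the computation to these at most $(CL^4)^d$ cells, so each token costs $L^\alpha$ operations. Finally, \eqref{eq:clip} takes $J$ projections per date of level $0$. \qed

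\section{Material of Section \ref{sec:lower}: proof of Theorem \ref{th:lower}}\label{app:lower}

In this appendix, $\kappa>0$ and $C$ depend only on $(d,\Lambda)$ and may change from line to line, and $\epsilon>0$ is a small constant depending on $(d,\Lambda)$. We prove three lower bounds, whose maximum gives the theorem. In each case we bound $\W_1$ from below by a functional that is Lipschitz on $L^1([0,1];\R^d)$.

\paragraph{The term $n^{-1/d}$} We prescribe the marginals and solve for the volatility, as in \citet{dupire}. We then use Assouad's method with perturbations that the sample is unlikely to visit. The latter idea is also used, for estimating the diffusion coefficient itself, in the preprint \emph{Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks} (arXiv:2612.43998).

Let $1/r$ be an integer. Tile $[\frac12,1]\times[0,1]^d$ by the $r^{-d-2}$ boxes $[t_k,t_k+r^2/2]\times(x_k+[0,r]^d)$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^{1+d}$, and let $\gamma(t,\cdot)$ be the density of $W_t$. For signs $\omega=(\omega_k)$, put
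\[
\Psi_\omega(t,x)=\epsilon r^2\sum_k\omega_k\,\psi\Big(\frac{2(t-t_k)}{r^2},\frac{x-x_k}{r}\Big),\qquad q_\omega=\gamma+\partial^2_{x_1}\Psi_\omega .
\]
Let $P_\omega$ be the law of the diffusion with zero drift and diagonal matrix $a=\sigma\sigma^\top$ given by
\[
a_{11}=\frac{\gamma+2\partial_t\Psi_\omega}{q_\omega},\qquad a_{ii}=\frac{\gamma}{q_\omega}\quad(i\ge2)
\]
on the boxes, and by $a=I_d$ elsewhere. On the boxes, $\gamma$ is bounded below, while $\partial_t\Psi_\omega$ and $\partial^2_{x_1}\Psi_\omega$ are $O(\epsilon)$ uniformly in $r$. So $a$ is smooth, and $P_\omega\in\mathcal P$ for small $\epsilon$. By construction,
\[
\tfrac12\sum_i\partial_{x_i}^2(a_{ii}q_\omega)=\tfrac12\sum_i\partial^2_{x_i}\gamma+\partial_t\partial^2_{x_1}\Psi_\omega=\partial_tq_\omega .
\]
Up to time $\frac12$ the process is a Brownian motion. By uniqueness for the Fokker--Planck equation with smooth bounded coefficients, $q_\omega(t,\cdot)$ is the density of $X_t$ under $P_\omega$.

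The function $\phi=r(q_\omega-q_{\omega'})$ is $C$-Lipschitz in $x$. Testing with the functional $\int_0^1\phi(t,x_t)\,dt$ gives
\begin{equation}\label{eq:sep}
\W_1(P_\omega,P_{\omega'})\ge C^{-1}r\iint(q_\omega-q_{\omega'})^2\,dx\,dt\ge\kappa\,r^{d+3}\,\#\{k:\omega_k\ne\omega_k'\}.
\end{equation}

Suppose that $\omega$ and $\omega'$ differ only at $k$. Driven by the same Brownian motion, the two diffusions coincide unless they meet box $k$. By the strong Markov property and Chebyshev's inequality, a path that meets this box is within $Cr$ of $x_k$ at time $t_k+r^2/2$ with conditional probability at least $\frac12$. The density $q_\omega$ is bounded at that time, so the box is met with probability at most $C_1r^d$, for some $C_1\ge1$. Take $1/r=\lceil(2C_1n)^{1/d}\rceil$. Then $\TV(P_\omega^{\otimes n},P_{\omega'}^{\otimes n})\le\frac12$.

Given an estimator $\hat P$, let $\hat\omega$ minimize $\W_1(P_{\hat\omega},\hat P)$. Then $\W_1(P_\omega,P_{\hat\omega})\le2\W_1(P_\omega,\hat P)$. If $\omega$ is uniformly distributed, the total variation bound shows that each sign is estimated wrongly with probability at least $\frac14$. By \eqref{eq:sep}, the average risk is at least $\kappa r/8$, which is of order $n^{-1/d}$.

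\paragraph{The term $n^{-1/2}$} Compare Brownian motion with Brownian motion with constant drift $n^{-1/2}$ in the first coordinate. The relative entropy between the two samples is $\frac12$, so their total variation distance is at most $\frac12$ by Pinsker's inequality. The functional $\int_0^1x^1_t\,dt$ shows that the two laws are at distance at least $n^{-1/2}/2$. Every estimator therefore has risk at least $n^{-1/2}/8$ under one of them. This bound and the previous one allow continuous observation.

\paragraph{The term $\sqrt{\Delta t}$} Take zero drift and $\sigma\sigma^\top=(1\pm\epsilon\sin(2\pi t/\Delta t))I_d$. The two processes have the same law on $\mathcal T$. The increment $X^1_{t+\Delta t/2}-X^1_t$ is centered Gaussian with variance
\[
\Delta t\,\Big(\frac12\pm\frac\epsilon\pi\cos\frac{2\pi t}{\Delta t}\Big).
\]
The functional
\[
F(x)=\sum_{i=0}^{N-1}\int_{i\Delta t}^{(i+1/8)\Delta t}\big|x^1_{t+\Delta t/2}-x^1_t\big|\,dt
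\]
is $1$-Lipschitz on $L^1$. The cosine is at least $1/\sqrt2$ on the domain of integration, so the two expectations of $F$ differ by at least $\kappa\sqrt{\Delta t}$. The data have the same law in both cases. Every estimator therefore has risk at least $\kappa\sqrt{\Delta t}/2$ under one of the two laws. \qed

\end{document}
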